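# The most probable string: the complexity of the decision problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a probabilistic machine generates some string with probability above a given threshold is $\mathcal{NP}$-hard. Because such a string may have to be exponentially long, it has been unclear how much harder the problem is. We classify it, for rational probabilities and thresholds written in binary and with no bound on the length. For probabilistic context-free grammars it is $\mathcal{PSPACE}$-complete, already with threshold $1/2$. For probabilistic finite automata over two or more letters, it is polynomial-time equivalent to deciding whether a product of powers of arbitrary integer matrices takes a positive value for some exponents in given ranges. The automaton problem therefore lies in the counting hierarchy, and it is in $\mathcal{NP}$ if and only if the sign of such a product has polynomial certificates. We do not decide this last question, but we show that a positive answer would put the Euclidean travelling salesman problem in $\mathcal{NP}$ and would imply circuit lower bounds. If an exponentially small tolerance on the threshold is allowed, the automaton problem is $\mathcal{NP}$-complete.

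*Keywords:* Probabilistic automata, probabilistic grammars, consensus string, computational complexity.

## 1 Introduction

A probabilistic automaton or grammar gives each string the sum of the probabilities of its parses. A string that maximizes this sum is called a *consensus* string. The associated decision problem, MPS, asks whether some string has probability greater than a given $p$.

Sima'an [24] proved $\mathcal{NP}$-hardness for grammars, Casacuberta and de la Higuera [3] for probabilistic finite automata (PFA), and Lyngsø and Pedersen [17] for hidden Markov models. These reductions only involve short strings. Goodman [13] obtained $\mathcal{NP}$-completeness for hidden Markov models when the length is prescribed, and observed that his argument does not cover unrestricted lengths.

De la Higuera and Oncina [5] made this obstacle concrete with a PFA whose consensus string is not of polynomial length. They gave algorithms that are polynomial in $1/p$ and in a length bound, and showed that for automata the length bound can be dropped [5, 6]. When $p$ is written in binary, these algorithms take exponential time. For probabilistic context-free grammars (PCFGs), de la Higuera, Scicluna and Nederhof [7] showed that the consensus string can be found by enumeration. To our knowledge, the gap between the lower and upper bounds has not been closed for either model.

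A separate line of work concerns the signs of numbers that are too long to write down. Its central problem, PosSLP, asks whether an arithmetic circuit computes a positive integer. Allender et al. [1] placed it in the counting hierarchy. Galby, Ouaknine and Worrell [11] studied the sign of an entry of a matrix power in low dimensions. Etessami, Stewart and Yannakakis [9] compared products of integer powers, assuming number-theoretic conjectures, and applied this to the most probable *parse*. Comparing a sum of square roots with an integer has been the obstacle to placing the Euclidean travelling salesman problem in $\mathcal{NP}$ since 1976 [12].

In this article we show that MPS for PFA is equivalent to a problem of this kind, in which no probabilities appear (Theorem 1). Its membership in $\mathcal{NP}$ thereby becomes a purely arithmetical question (Theorem 2). Any difficulty beyond $\mathcal{NP}$ comes from exactness, since an exponentially small tolerance removes it (Theorem 3). For PCFGs we show that MPS is $\mathcal{PSPACE}$-complete (Theorem 4). Hardness holds for $p=1/2$, so the length bound cannot be dropped from the pseudo-polynomial algorithm for grammars unless $\mathcal P=\mathcal{PSPACE}$.

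Section 2 contains the definitions. Section 3 describes the probable strings of a PFA, which gives one direction of the equivalence. Section 4 gives the other, by building automata whose consensus strings are exponentially long and yet have probabilities with few digits. Section 5 draws the consequences, Section 6 treats grammars, and Section 7 concludes.

## 2 Definitions and notations

### 2.1 Strings, automata and grammars

We write $[n]=\{1,\dots,n\}$, $\lambda$ for the empty string and $|w|$ for the length of $w\in\Sigma^\star$. A *factor* is a contiguous substring. A string has *period* $r$ if its letters at distance $r$ are equal. Logarithms are in base 2.

A *weighted automaton* consists of a row vector $\mathbf S$, square matrices $\mathbf M_a$ for $a\in\Sigma$, and a column vector $\mathbf F$, all rational. It computes $f(w)=\mathbf S\mathbf M_w\mathbf F$, where $\mathbf M_w$ is the product of the matrices of the letters of $w$. It is *non-negative* if all its entries are. The Kronecker product of two automata computes the pointwise product of their functions.

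A *PFA* is a non-negative automaton such that
$$\mathbf{S1}=1,\qquad \sum_{a\in\Sigma}\mathbf M_a\mathbf 1+\mathbf F=\mathbf 1,\qquad \sum_{w}f(w)=1 .$$
We then write $Pr_{\mathcal A}(w)$ for $f(w)$. The following normalization is standard; see the Appendix of [5].

**Property 1.** Let a non-negative automaton compute $f$, with $0<Z=\sum_w f(w)<\infty$. Then $Z$ and a PFA for $f/Z$ can be computed in polynomial time.

*Proof.* Delete the states that lie on no accepting path of positive weight, and put $\mathbf M=\sum_a\mathbf M_a$. Every entry of $\sum_k\mathbf M^k$ contributes to $Z$ with a positive factor, so the series converges. Hence $\mathbf y=(I-\mathbf M)^{-1}\mathbf F$ is positive and $Z=\mathbf{Sy}$. Take initial probabilities $\mathbf S[q]\mathbf y[q]/Z$, transition probabilities $\mathbf M_a[q,q']\mathbf y[q']/\mathbf y[q]$ and final probabilities $\mathbf F[q]/\mathbf y[q]$. ■

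A *PCFG* is a context-free grammar with a probability $\pi(A\to\alpha)$ on each rule, these summing to 1 for each non-terminal $A$. Empty and unit rules are allowed. $Pr_A(w)$ is the total probability of the parse trees of $w$ with root $A$, and $Pr_G(w)$ is this value at the start symbol. Our upper bound does not need $\sum_w Pr_G(w)=1$, but our hard instances satisfy it.

### 2.2 The problems

All numbers in an instance are rational and written in binary. *Reductions* are polynomial-time many-one reductions.

**Name:** Most probable string (MPS)
**Instance:** A probabilistic machine $\mathcal M$ and a rational $p$ with $0<p<1$
**Question:** Is there a string $w$ with $Pr_{\mathcal M}(w)>p$?

A *power product* is an expression
$$\mathbf u\,A_1^{k_1}A_2^{k_2}\cdots A_m^{k_m}\,\mathbf v ,$$
where $\mathbf u$ and $\mathbf v$ are integer vectors, the $A_i$ are square integer matrices and the $k_i$ are natural numbers. Entries may be negative. The dimension and $m$ are part of the instance.

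**Name:** Sign of a power product (PowSign)
**Instance:** A power product
**Question:** Is its value positive?

**Name:** Positive power product (PowPos)
**Instance:** $\mathbf u,A_1,\dots,A_m,\mathbf v$ and natural numbers $l_i\le h_i$ for $i\in[m]$
**Question:** Are there integers $k_i\in[l_i,h_i]$ with $\mathbf uA_1^{k_1}\cdots A_m^{k_m}\mathbf v>0$?

## 3 Probable strings are piecewise periodic

A probable string of a PFA may be long, but it consists of a few repetitions of short strings. Moreover, these short strings can be listed in advance.

The proof adapts the classical argument of Morse and Hedlund [20] that a word with few factors is periodic. A length bound polynomial in $n$ and $1/p$ appears in [6], and the one-letter form of the bound below is due to Norris, Peres and Zhai [21].

**Lemma 1.** Given a PFA $\mathcal A$ with $n$ states, one can compute in polynomial time a set $V$ of at most $n^2+|\Sigma|$ non-empty strings with the following property. If $Pr_{\mathcal A}(w)>p>0$, then $|w|<n/p$, and $w$ is a concatenation of at most $7n\lceil\log(1/p)\rceil$ powers of members of $V$.

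*Proof.* For every suffix $y$ of $w$ we have $Pr_{\mathcal A}(w)\le\sum_q(\mathbf M_y\mathbf F)[q]$. The $|w|+1$ suffixes are distinct, and $\sum_{y\in\Sigma^\star}(\mathbf M_y\mathbf F)[q]\le1$ for each state $q$. Summing over the suffixes gives $(|w|+1)p<n$.

Call a string $x$ of length $3n$ *heavy* if $(\mathbf M_x\mathbf 1)[q]>1/2$ for some $q$, and *light* otherwise. The number $(\mathbf M_x\mathbf 1)[q]$ is the probability of generating the prefix $x$ from $q$. So each state accounts for at most one heavy string, which can be found letter by letter. Let $V$ consist of the letters and of the non-empty prefixes, of length at most $n$, of the heavy strings.

In the maximum row sum norm, every $\mathbf M_y$ has norm at most 1, and $\mathbf M_x$ has norm at most $1/2$ when $x$ is light. Cutting out light factors from left to right, we obtain
$$w=z_0x_1z_1\cdots x_tz_t,\qquad t<\log(1/p),$$
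where the $x_i$ are light and no $z_i$ has a light factor.

Let $z$ be one of the $z_i$, with $|z|\ge4n$, and number its positions from 0. Fix $i$ with $0\le i\le|z|-4n$. The $n+1$ factors of length $3n$ that start at $i,\dots,i+n$ are heavy, so two of them are equal. Hence the window $W_i$ formed by positions $i+n,\dots,i+3n$ has a period at most $n$.

Let $r$ and $r'$ be the least periods of $W_i$ and $W_{i+1}$. The overlap of these windows has length $2n\ge r+r'$, so it has period $\gcd(r,r')$ by the theorem of Fine and Wilf [10]. The overlap contains a full period of each window. Both windows therefore have period $\gcd(r,r')$, and $r=r'$.

It follows that positions $n,\dots,|z|-n$ have a common period $r\le n$. Their first $r$ letters form a prefix $v$ of a heavy string. Thus $z$ consists of $n$ letters, a power of $v\in V$, and fewer than $2n$ further letters.

Every $z_i$, long or short, therefore splits into at most $4n$ powers of members of $V$. The total for $w$ is at most $3nt+4n(t+1)\le7n\lceil\log(1/p)\rceil$. ■

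**Lemma 2.** MPS for PFA reduces to PowPos.

*Proof.* List the members of $V$, and repeat the list $7n\lceil\log(1/p)\rceil$ times to obtain $v_1,\dots,v_m$. By Lemma 1, the instance is positive exactly when $Pr_{\mathcal A}(v_1^{k_1}\cdots v_m^{k_m})-p>0$ for some $k_i\in[0,\lceil n/p\rceil]$. This difference equals
$$(\mathbf S,\,-p)\ \prod_{i=1}^m\begin{pmatrix}\mathbf M_{v_i}&0\\0&1\end{pmatrix}^{k_i}\begin{pmatrix}\mathbf F\\1\end{pmatrix}.$$
Multiplying each matrix and each vector by a positive common denominator preserves the sign. ■

## 4 Can a PFA simulate arbitrary matrices?

A signed matrix product can be hidden in a non-negative automaton as a small perturbation. On a string of exponential length, however, the perturbation is doubly exponentially small. To detect it, the threshold must match the unperturbed probability to exponentially many digits, while having only polynomially many digits itself. We deal with this first.

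### 4.1 A long consensus string can have a simple probability

We use identities such as
$$\frac89\cdot\Big(\frac{48}{49}\Big)^2\cdot\Big(\frac78\Big)^4=\frac12 ,$$
in which large powers of numbers below 1 cancel exactly.

**Lemma 3.** For every $t\ge0$ one can compute, in time polynomial in $t$, non-negative two-state automata over $\{a\}$ whose values $f_0(j),\dots,f_t(j)$ on $a^j$ satisfy:

1. $\sum_j f_i(j)<\infty$ for every $i$;
2. $\prod_{i=0}^t f_i(2^i)=1/2$;
3. $f_i(j)\le(1-2^{-6t-12})\,f_i(2^i)$ whenever $j\ne2^i$.

*Proof.* Put $\rho_i=1-2^{-i-1}$ and define
$$\mu_i=\frac{\rho_i}{\rho_{i+1}^2}=1-\frac1{(2^{i+2}-1)^2}\quad(i<t),\qquad \mu_t=\rho_t .$$
For $i<t$ we have $\mu_i^{2^i}=\rho_i^{2^i}/\rho_{i+1}^{2^{i+1}}$, so the product telescopes:
$$\prod_{i=0}^t\mu_i^{2^i}=\rho_0=\frac12. \tag{1}$$

Fix $i$, and write $k=2^i$, $\delta=1-\mu_i$ and $\theta=\delta+\delta^2$. Then $\delta\ge2^{-2t-4}$ and $k\delta\le1/2$, and therefore $k\theta\le3/4$. Define
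$$f_i(j)=\big(1+(j-k)\theta\big)\mu_i^{\,j}
=(1,\ 1-k\theta)\begin{pmatrix}\mu_i&\mu_i\theta\\0&\mu_i\end{pmatrix}^{j}\begin{pmatrix}0\\1\end{pmatrix}.$$
The entries are non-negative and have $O(t+1)$ digits. Item 1 holds because $\mu_i<1$. Item 2 follows from (1), since $f_i(k)=\mu_i^k$.

For item 3, we compute
$$\frac{f_i(k+1)}{f_i(k)}=(1+\theta)(1-\delta)=1-\delta^3,\qquad
\frac{f_i(k-1)}{f_i(k)}=1-\frac{\delta^2}{1-\delta}\le1-\delta^3 .$$
The ratio $f_i(j+1)/f_i(j)$ decreases with $j$. So $f_i$ increases up to $k$ and decreases afterwards, and item 3 follows from $\delta^3\ge2^{-6t-12}$. ■

### 4.2 Removing negative weights

The next lemma is a form of Turakainen's construction [25].

**Lemma 4.** Given an automaton with integer weights computing $h$, and a rational $\eta\in(0,1]$, one can build in polynomial time a non-negative automaton computing $1+c^{|w|+2}h(w)$. Here $c>0$, and $|c^{|w|+2}h(w)|\le\eta$ for all $w$.

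*Proof.* Let the automaton have $d$ states and entries of absolute value at most $H\ge1$. Put $c=\eta/(dH)$, $\mathbf e=(1,-1)$ and $E=\mathbf e^{T}\mathbf e/2$. Let $J$ be the $2d\times2d$ matrix with all entries equal to $1/(2d)$. Take
$$\mathbf S'=\tfrac1{2d}\mathbf 1^T+\tfrac c2\,\mathbf S\otimes\mathbf e,\qquad
\mathbf M'_a=J+c\,\mathbf M_a\otimes E,\qquad
\mathbf F'=\mathbf 1+c\,\mathbf F\otimes\mathbf e^T .$$
These are non-negative because $cH\le1/d$. The matrices $J$ and $E$ are idempotent, and all mixed products vanish because the entries of $\mathbf e$ sum to zero. This gives the stated value. The bound follows from $|h(w)|\le(dH)^{|w|+2}$. ■

### 4.3 The equivalence

**Theorem 1.** MPS for PFA with rational probabilities is equivalent to PowPos under polynomial-time many-one reductions. This remains true over the fixed alphabet $\{a,b\}$.

*Proof.* By Lemma 2, it remains to reduce PowPos to MPS over $\{a,b\}$.

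*Binary choices.* Consider a factor $A^k$ with $k\in[l,l+r]$. Let $s$ be maximal with $2^s-1\le r$. Take the numbers $1,2,\dots,2^{s-1}$ together with the powers of 2 in the binary expansion of $r-(2^s-1)$. Their subset sums are exactly $0,\dots,r$. Each of them gives an optional power of $A$, and the binary expansion of $l$ gives compulsory powers. The question thus takes the form
$$\exists x\in\{0,1\}^m:\quad\mathbf u\,C_{1,x_1}^{\,2^{t_1}}\cdots C_{m,x_m}^{\,2^{t_m}}\,\mathbf v>0. \tag{2}$$
Here $(C_{i,0},C_{i,1})$ is $(I,A)$ for an optional power and $(A,A)$ for a compulsory one. The new $m$ and the $t_i$ are polynomially bounded, and we may assume $m\ge1$.

*The strings.* A *block of size $j$* is the string $a^jb$. A string is *well formed* if it consists of $m$ groups of blocks, where group $i$ contains a block of size $x_i\in\{0,1\}$ followed by $t_i+1$ blocks of arbitrary sizes $j_{i,0},\dots,j_{i,t_i}$. It is *canonical* if $j_{i,s}=2^s$ for all $i$ and $s$. There is one canonical string for each $x\in\{0,1\}^m$.

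*Two automata.* Let $f_{i,0},\dots,f_{i,t_i}$ be given by Lemma 3 for $t=t_i$. On well-formed strings put
$$g(w)=\prod_{i=1}^m\prod_{s=0}^{t_i}f_{i,s}(j_{i,s}),\qquad
h(w)=\mathbf u\,C_{1,x_1}^{\,j_{1,t_1}}\cdots C_{m,x_m}^{\,j_{m,t_m}}\,\mathbf v ,$$
and let both functions be 0 elsewhere.

A non-negative automaton for $g$ is obtained by chaining two-state automata, moving from each to the next on the letter $b$. An integer automaton for $h$ has as its states the triples (current block, current $x_i$, coordinate). It applies $C_{i,x_i}$ on each $a$ in the last block of group $i$, and the identity on all other letters. Both automata have polynomial size.

Put $\eta=2^{-6\max_i t_i-12}$. By Lemma 3, $g(w)=2^{-m}$ on canonical strings, and $g(w)\le(1-\eta)2^{-m}$ on all others.

*The PFA.* Lemma 4 and a Kronecker product give a non-negative automaton for
$$f(w)=g(w)\big(1+c^{|w|+2}h(w)\big).$$
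If $w$ is not canonical, then $f(w)\le(1-\eta)(1+\eta)2^{-m}<2^{-m}$. If $w$ is canonical, then $f(w)>2^{-m}$ exactly when $h(w)>0$. So (2) holds if and only if $f(w)>2^{-m}$ for some $w$.

The sum $Z=\sum_w f(w)$ is finite because $f\le2g$. The canonical strings alone give $Z\ge1-\eta>2^{-m}$. We output the PFA of Property 1 and the threshold $p=2^{-m}/Z$. ■

De la Higuera and Oncina [5] also consider the problem of deciding whether a *given* string is a consensus string. For PFA it is equivalent to the complement of MPS. One direction is immediate. For the other, give $\lambda$ the weight $2^{-m}$ before normalizing in the proof above. Then $\lambda$ is a consensus string exactly when (2) fails.

## 5 Is the problem in $\mathcal{NP}$?

### 5.1 The exact problem

The *sum of square roots* problem asks whether $\sum_{i=1}^r\sqrt{a_i}>b$, for positive integers $a_i$ and $b$. *Symbolic determinant identity testing* (SDIT) asks whether a square matrix of integers and variables has an identically zero determinant.

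**Theorem 2.** Consider MPS for PFA with rational probabilities.

1. It is in $\mathcal{NP}^{\mathrm{PosSLP}}$, and hence in the counting hierarchy.
2. It is in $\mathcal{NP}$ if and only if PowSign is.
3. The sum of square roots problem, its complement and SDIT all reduce to it.

*Proof.* PowPos is solved by guessing the exponents and asking one PowSign question. PowSign reduces to PosSLP by repeated squaring, and PosSLP is in the counting hierarchy [1]. Conversely, PowSign is the case $l_i=h_i$ of PowPos. Items 1 and 2 now follow from Theorem 1.

For item 3 we reduce each problem to PowSign. The sum of two power products is a power product, by using block diagonal matrices. So is their product: pad them with zeros to a common dimension, and insert the matrix $\mathbf v\mathbf u'$ between them. Any arithmetic formula in power products thus gives a power product of polynomial size. Since an integer $y$ satisfies $y\le0$ exactly when $1-y>0$, the complement of PowSign reduces to PowSign.

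*Square roots.* Put $\sigma=\sum_i\sqrt{a_i}-b$, $B=b+\sum_i a_i$ and $\varepsilon=B^{-2^r}$. The number $\sigma$ is an algebraic integer with at most $2^r$ conjugates, each of absolute value at most $B$. So either $\sigma=0$ or $|\sigma|\ge\varepsilon$.

Let $c_i=\lceil\sqrt{a_i}\,\rceil$ and $k=(2^r+5)\lceil\log B\rceil$, and define the power products $P_i$ and $Q_i$ by
$$\begin{pmatrix}P_i\\Q_i\end{pmatrix}=\begin{pmatrix}c_i&a_i\\1&c_i\end{pmatrix}^k\begin{pmatrix}1\\0\end{pmatrix}.$$
Then $P_i\pm Q_i\sqrt{a_i}=(c_i\pm\sqrt{a_i})^k$. With $\tau_i=(c_i-\sqrt{a_i})/(c_i+\sqrt{a_i})\in[0,1/2]$, we get
$$0\le\frac{P_i}{Q_i}-\sqrt{a_i}=\frac{2\sqrt{a_i}\,\tau_i^k}{1-\tau_i^k}\le4\sqrt{a_i}\,2^{-k}.$$
These errors sum to at most $4B\,2^{-k}\le\varepsilon/4$. Therefore $\sigma>0$ exactly when $\sum_iP_i/Q_i-b-\varepsilon/2>0$. Multiplying by $2B^{2^r}\prod_iQ_i$ turns the left side into a formula of polynomial size in power products.

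*Determinants.* Let the matrix have order $s$ and variables $x_1,\dots,x_r$. Choose an integer $B\ge2$ with polynomially many digits that exceeds the sum of the absolute values of the coefficients of the determinant. Substitute $x_i=B^{(s+1)^{i-1}}$. Distinct monomials become distinct powers of $B$, so the resulting integer $y$ is zero exactly when the determinant is identically zero.

In polynomial time one can write the determinant as $\mathbf uX_1\cdots X_t\mathbf v$, with integer vectors and matrices of the form $X_j=X_{j,0}+\sum_ix_iX_{j,i}$, where the $X_{j,i}$ are integer matrices [18]. Now
$$X_j=(X_{j,0}\ \cdots\ X_{j,r})\ \mathrm{diag}(I,x_1I,\dots,x_rI)\ (I\ \cdots\ I)^T .$$
After the substitution, the middle factor is a product of $r$ powers of diagonal matrices with diagonal entries 1 and $B$. Padding with zeros shows that $y$ is a power product. It remains to ask whether $1-y^2>0$. ■

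Kabanets and Impagliazzo [14] proved that if SDIT is in $\mathcal{NP}$, then $\mathcal{NEXP}\not\subseteq\mathcal P/\mathrm{poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$.

**Corollary 1.** If MPS for PFA over two letters is in $\mathcal{NP}$, then one of these two lower bounds holds. Moreover, the travelling salesman problem for integer points in the plane, with exact Euclidean distances, is then in $\mathcal{NP}$.

*Proof.* Apply item 3 of Theorem 2. For the second claim, guess a tour and a certificate that its length is within the bound. ■

### 5.2 Allowing a tolerance

**Theorem 3.** The following promise problem is $\mathcal{NP}$-complete. Given a PFA with rational probabilities and rationals $p,\varepsilon\in(0,1)$ in binary, accept if some string has probability at least $p+\varepsilon$, and reject if none has probability greater than $p$.

*Proof.* Guess a string $w$ in the form given by Lemma 1, with the exponents in binary. Compute $\mathbf M_w$ by repeated squaring, rounding the initial matrices and every product down to $\beta$ binary places.

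All matrices keep norm at most 1. The error of a product is therefore at most the sum of the errors of its factors, plus $n2^{-\beta}$. The final error is at most $2|w|n2^{-\beta}\le2n^22^{-\beta}/p$, which is below $\varepsilon$ for a polynomial $\beta$. Accept if the resulting lower bound on $Pr_{\mathcal A}(w)$ exceeds $p$.

MPS is $\mathcal{NP}$-hard for acyclic PFA [3]. In such an instance, $p$ and all string probabilities have a common denominator $Q$ with polynomially many digits, so one can take $\varepsilon=1/Q$. ■

## 6 Solving the problem for context-free grammars

Lemma 1 fails for grammars, which can generate long strings without periodic structure with probability 1. We replace it by a length bound and a different short description.

### 6.1 Bounding the length

We use the cycle lemma [22, Section 6.1]: if $k$ integers, each at least $-1$, sum to $-r<0$, then exactly $r$ of their $k$ cyclic shifts have partial sums that first reach $-r$ at step $k$.

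**Lemma 5.** Let $G$ be a PCFG with $n$ non-terminals, rules of the forms $A\to BC$ and $A\to a$, and arbitrary real probabilities. If $Pr_G(w)>p>0$, then $|w|\le(3n^2/p)^n$.

*Proof.* We count only the non-terminal nodes of a tree. Every parse tree of $w$ has $s=2|w|-1$ nodes. Put $K=n^2/p$.

The *rank* of a node is the number of distinct labels on the path from the root to that node, ends included. A node is *new* if no proper ancestor has its label. For a non-terminal $A$ and $j\in[n]$, let $R_{A,j}$ be the number of new nodes with label $A$ and rank $j$. Their subtrees are disjoint. Let $N_{A,j}$ be the number of nodes labelled $A$ in these subtrees. We claim that a random tree satisfies
$$Pr\big(\text{the tree has $s$ nodes and }N_{A,j}>KR_{A,j}\big)\le1/K. \tag{3}$$

Condition on the part of the tree outside these subtrees. We may assume that it has $s_0<s$ nodes and that $r=R_{A,j}\ge1$. The subtrees are then independent derivations from $A$.

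Cut the subtrees above every node labelled $A$, and explore the resulting fragments in breadth-first order. The fragments can be drawn from an independent, identically distributed sequence. Let the $i$th fragment have $\sigma_i\ge1$ nodes, possibly infinitely many, and let $\xi_i$ nodes labelled $A$ hang directly below it. When the tree is finite, $N_{A,j}$ is the first $k$ with $\sum_{i\le k}(\xi_i-1)=-r$.

A cyclic shift of the first $k$ fragments preserves their joint distribution and their total size. By the cycle lemma,
$$Pr\big(\text{the tree has $s$ nodes and }N_{A,j}=k\big)\le\frac rk\,Pr\Big(\sum_{i\le k}\sigma_i=s-s_0\Big).$$
The events on the right are disjoint for different $k$, because $\sigma_i\ge1$. Summing over $k>Kr$ proves (3).

There are $n^2$ pairs $(A,j)$, and $n^2/K=p<Pr_G(w)$. So some parse tree of $w$ satisfies $N_{A,j}\le KR_{A,j}$ for all pairs. In this tree, let $z_j$ be the number of nodes of rank at most $j$, with $z_0=0$.

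Each node of rank at most $j$ lies in the subtree of a new node with the same label and rank at most $j$. Such a new node is the root or a child of a node of rank at most $j-1$. Hence $z_j\le K(1+2z_{j-1})$, and $|w|\le z_n\le(3K)^n$. ■

### 6.2 Naming a probable string

A *pattern* is a string over $\Sigma\cup\{?\}$, where $?$ matches any one letter. Its probability is the total probability of the strings that match it.

The *completion* of a pattern fills each $?$ separately. It uses the letter which, substituted at that position alone, gives the most probable pattern. Ties are broken alphabetically. The next lemma is the halving argument of learning theory [15].

**Lemma 6.** Every string of probability greater than $p$ is the completion of a pattern with fewer than $\log(1/p)$ letters from $\Sigma$.

*Proof.* Let $w$ be the string, and start from the pattern $?^{|w|}$. If the completion differs from $w$ at some position, write the letter of $w$ there. Another letter was at least as probable at that position, so the probability of the pattern is at least halved. It stays above $p$ because $w$ still matches. The process therefore stops after fewer than $\log(1/p)$ steps. ■

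### 6.3 The problem is $\mathcal{PSPACE}$-complete

We use four published results.

- **(a)** An arithmetic circuit of size $s$ and formal degree $D$ over a commutative ring can be evaluated in $O(\log s\,\log(sD))$ parallel steps of ring operations, with polynomially many processors [19].
- **(b)** Consider first-order sentences over the reals with a fixed number of quantifier blocks, $\nu$ variables, and $m$ integer polynomials of degree at most $D$ with $\beta$-bit coefficients. Apart from evaluating their Boolean part, they can be decided in parallel time polynomial in $\nu$, $\log(mD)$ and $\log\beta$. The number of processors is exponential in such a polynomial [23].
- **(c)** Parallel time can be simulated in space polynomial in that time [2]. In particular, a uniform computation of polynomial depth on an exponentially long input can be carried out in polynomial space, provided each input bit can be computed in polynomial space.
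- **(d)** There is a fixed context-free language $L_0$ for which the following problem is $\mathcal{PSPACE}$-complete: given a straight-line program, that is, an acyclic grammar with one rule per non-terminal, does its string belong to $L_0$? [16]

**Theorem 4.** MPS for PCFGs with rational probabilities is $\mathcal{PSPACE}$-complete. It remains hard for $p=1/2$, a fixed alphabet, and grammars whose string probabilities sum to 1.

*Proof. Hardness.* Fix a PCFG $G_0$ with rational probabilities that defines a distribution with support $L_0$. To obtain one, take a reduced grammar for $L_0$ and the relative frequencies of its rules in a finite set of parse trees that uses them all. Such frequencies always define a distribution [4].

Given a straight-line program for a string $w$, give each of its rules probability 1. Add a start symbol that chooses this program or $G_0$, each with probability $1/2$. Every string other than $w$ has probability at most $1/2$. The string $w$ has probability greater than $1/2$ exactly when $w\in L_0$. Hardness follows from (d).

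*Normal form.* For membership in $\mathcal{PSPACE}$, we first remove empty and unit rules in the usual way (see [8]), keeping the resulting algebraic weights exact.

In polynomial time, bring all right-hand sides to the forms $BC$, $B$, $a$ and $\lambda$. Let $e_A=Pr_A(\lambda)$. Let $\mathcal N$ be the set of non-terminals that derive a non-empty string with positive probability. For $A,B\in\mathcal N$ and $\alpha\in\mathcal N^2\cup\Sigma$, put
$$U[A,B]=\pi(A\to B)+\sum_C\big(\pi(A\to BC)+\pi(A\to CB)\big)e_C ,$$
$$X=\sum_{k\ge0}U^k,\qquad \omega(A\to\alpha)=\sum_{B\in\mathcal N}X[A,B]\,\pi(B\to\alpha).$$

Follow a parse tree down from its root for as long as the whole non-empty yield comes from one non-terminal child. This decomposition shows that the grammar with weights $\omega$ gives every non-empty string $x$ the weight $Pr_A(x)$ from $A$. It also shows that $X$ is finite, since each entry contributes with a positive factor to some probability.

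The vector $\mathbf z=(e,X,\omega)$ is the least non-negative solution of a rational polynomial system of polynomial size. This system consists of the equations defining $\omega$, the equation $X=I+UX$, and
$$e_A=\pi(A\to\lambda)+\sum_B\pi(A\to B)e_B+\sum_{B,C}\pi(A\to BC)e_Be_C .$$

Put $Z_A=\sum_{x\ne\lambda}Pr_A(x)$, which lies in $(0,1]$ for $A\in\mathcal N$. The weights $\omega(A\to BC)Z_BZ_C/Z_A$ and $\omega(A\to a)/Z_A$ define a PCFG in which no non-empty string is less probable than before. By Lemma 5, only lengths $L\le(3|\mathcal N|^2/p)^{|\mathcal N|}$ need to be considered. These lengths have polynomially many digits.

*Comparing probabilities.* Suppose that the symbols of a pattern of such a length $L\ge1$ can be computed in polynomial space. Its probability is a polynomial $\Phi$ in the weights $\omega_1,\dots,\omega_R$ of the rules. The inside algorithm gives a circuit for $\Phi$ of formal degree $2L-1$, whose size is polynomial in $L$ and $R$. The coefficients count leftmost derivations, so they are natural numbers at most $R^{2L}$.

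Let $B$ be the least power of 2 above $R^{2L}$. Evaluate the circuit at $\omega_i=B^{(2L)^{i-1}}$ in the ring of integers modulo $B^{(2L)^R}$. The base-$B$ digits of the result are the coefficients of $\Phi$. Elements of this ring have exponentially many bits, so a ring operation takes polynomial parallel time. By (a) and (c), each bit of each coefficient can be computed in polynomial space.

Now let $\Phi'$ be the polynomial of a second such pattern, or the constant $p$. The inequality $\Phi>\Phi'$ at the true weights is expressed by the following sentence: there is a non-negative solution $\mathbf z$ of the system that satisfies the inequality, and every non-negative solution $\mathbf z'$ satisfies $\mathbf z\le\mathbf z'$.

This sentence has two quantifier blocks, polynomially many variables and a Boolean part of polynomial size. Its degrees and coefficient lengths are at most exponential. By (b) and (c), it can be decided in polynomial space. The probability of $\lambda$ is a coordinate of $\mathbf z$, and is compared with $p$ in the same way.

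*The algorithm.* First test $\lambda$. Then, if the start symbol is in $\mathcal N$, enumerate all admissible lengths $L$ and all patterns of length $L$ with fewer than $\log(1/p)$ letters from $\Sigma$. Each pattern is stored as a short list of positions and letters.

Any letter of the completion can be computed in polynomial space by the comparisons above. The completion is therefore itself a pattern to which those comparisons apply, and we accept if its probability exceeds $p$. The calls are nested to constant depth, so the whole algorithm runs in polynomial space.

Every accepted completion is a string of probability greater than $p$. By Lemmas 5 and 6, every such string is tested. ■

## 7 Conclusion

For machines with rational probabilities, thresholds in binary and strings of unrestricted length, we have established the following.

1. For PCFGs, MPS is $\mathcal{PSPACE}$-complete, even when $p=1/2$.
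2. For PFA over two or more letters, MPS is equivalent to PowPos. It lies in the counting hierarchy, so the grammar problem does not reduce to it unless that hierarchy equals $\mathcal{PSPACE}$.
3. For PFA, MPS is in $\mathcal{NP}$ exactly when PowSign is. Membership would give polynomial certificates for sums of square roots and would imply circuit lower bounds.
4. For PFA, MPS with a tolerance written in binary is $\mathcal{NP}$-complete.

Whether PowSign is in $\mathcal{NP}$ remains open, and so does the question whether PosSLP reduces to MPS for PFA.

Two cases are not classified here. The first is that of one-letter automata: the cancellation in Lemma 3 uses blocks of different lengths, and a second letter is needed to separate them. The second is that of grammars with an exponentially small tolerance, since the reduction in Theorem 4 may depend on a doubly exponentially small probability.
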